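# A Short Proof for Explicit Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cormode and Muthukrishnan showed how to construct, deterministically and in polynomial time, $\mathrm{poly}(k,1/\varepsilon,\log n)$ linear measurements from which a near-optimal $k$-term representation of every compressible signal in $\mathbb{R}^n$ can be found in time $\mathrm{poly}(k,1/\varepsilon,\log n)$. We give a short, self-contained proof of their theorem, with the same error guarantee and smaller costs.

Earlier combinatorial proofs show separately that the large coefficients are identified and that the identified coefficients are estimated well. We replace both claims by one inequality, valid for every coefficient of every signal. One count then shows that a median recovers all coefficients to the required accuracy. The only outside facts used are the bound on the number of roots of a polynomial and Bertrand's postulate.

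## 1 Introduction

We revisit the first explicit construction for *Compressed Sensing* and look for the shortest route to its guarantee.

**Sparse Approximation Background.** Fix an orthonormal dictionary $\Psi$. A signal $\mathbf{A}\in\mathbb{R}^n$ has coefficient vector $\theta=\Psi\mathbf{A}$, whose magnitudes in sorted order we write as $|\theta_{(1)}|\ge\dots\ge|\theta_{(n)}|$. The best $k$-term representation $\mathbf{R}^k_{\mathrm{opt}}$ keeps the $k$ largest coefficients. We denote its error by
$$\sigma=\|\mathbf{R}^k_{\mathrm{opt}}-\mathbf{A}\|_2=\Big(\sum_{j>k}\theta_{(j)}^2\Big)^{1/2}.$$

For fixed $p\in(0,1)$ and $C>0$, the signal is *$p$-compressible* if $|\theta_{(j)}|\le Cj^{-1/p}$ for all $j$. Let $W$ be the largest value of $\sigma$ in this class, written $\|\mathbf{C}^k_{\mathrm{opt}}\|_2$ in [5]. Thus
$$W^2=C^2\sum_{j=k+1}^{n}j^{-2/p}.$$
Requiring a matching lower bound on the coefficients, as [5] does, gives a subclass with the same $W$. Throughout, $1\le k<n$ and $0<\varepsilon\le1$.

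**Compressed Sensing.** The task is to choose one matrix $T$ with few rows, so that a good representation of any signal in the class can be computed from the measurements $T\Psi\mathbf{A}=T\theta$. The main result of Cormode and Muthukrishnan is the following.

**Theorem 1** ([5, Theorem 2]). *In time polynomial in $k$ and $n$, one can deterministically construct $O((k\varepsilon^{-p})^{4/(1-p)^2}\log^4 n)$ non-adaptive measurements with the following property. From the measurements of any $p$-compressible $\mathbf{A}$, a representation $\mathbf{R}$ with at most $k$ terms and*
$$\|\mathbf{R}-\mathbf{A}\|_2^2<\sigma^2+\varepsilon W^2$$
*can be computed in time $O((k\varepsilon^{-p})^{6/(1-p)^2}\log^6 n)$.*

**Earlier Proofs and Our Result.** The proof in [5] uses two strongly selective families of sets. The first produces a list of candidates. The second is large enough to separate all the candidates, including false ones, and estimates their values.

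Iwen [9] simplified this by isolating each large coefficient in a majority of its groups and taking medians. Bailey, Iwen and Spencer [1, Theorem 4] developed that method for general binary incoherent matrices combined with bit tests; see also [10]. This is the simplest earlier route we know, and the closest to ours. It still treats identification and estimation separately, bounds interference from large and from small coefficients separately, and then accounts for the coefficients that were missed.

Other approaches need heavier tools or do not give the whole theorem. Fast decoding can be based on explicit expanders [2] or on list-recoverable codes [15]. The short point-query argument of [14] leads to decoding time at least $n$. The sublinear-time schemes of [12] use a random construction when coefficients may have either sign.

We prove Theorem 1 with both the number of measurements and the reconstruction time bounded by $O((k\varepsilon^{-p})^2\log^3 n)$. Bounds of this order are also available by the methods of [1, 10]. Our contribution is the simpler argument.

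**Technical Overview.** The components are known:

- Grouping indices by values of polynomials is due to Kautz and Singleton [11], and DeVore [6] used it for Compressed Sensing.
- Bit tests for locating a dominant item appear in [4, 7], and medians of group sums in [3].
- Reading a position and a value from each group and then taking medians is done in [5, Section 3], in Chaining Pursuit [8], and deterministically in [9].

We make two changes. First, when a group fails to name one of its members, we record the estimate $0$ for that member and *include this zero in the median*. A member goes unnamed only if its magnitude is at most the total magnitude of the other members. So zero obeys the same error bound as the group sum does. No argument about missed or false candidates is then needed.

Second, we cap each coefficient's contribution to the interference at the target accuracy. This merges the usual head and tail estimates into one count, and selective families are no longer needed.

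**Note.** The statement in [5] prints $k\varepsilon^{p}$ where we have $k\varepsilon^{-p}$. This is a misprint: the construction there uses $k\varepsilon^{-p}$, and the printed number of measurements would tend to zero with $\varepsilon$.

### 1.1 Preliminaries

Index the coefficients by $0,\dots,n-1$. Put $L=\lceil\log_2 n\rceil$, and let $i_1,\dots,i_L$ be the binary digits of the index $i$. Let $q$ be an odd prime, to be chosen later.

**Definition 1.** *The* label *of $i$ is $h_i=(1,(-1)^{i_1},\dots,(-1)^{i_L})\in\mathbb{R}^{L+1}$, with entries numbered $0,\dots,L$.*

**Definition 2.** *The* polynomial *of $i$ is $f_i(t)=i_1+i_2t+\dots+i_Lt^{L-1}$, over $\mathbb{F}_q$.*

For $i\ne j$, the polynomial $f_i-f_j$ is nonzero and has degree less than $L$. Hence
$$f_i(t)=f_j(t)\quad\text{for fewer than $L$ values }t\in\mathbb{F}_q.\tag{1}$$

We apply $\operatorname{sign}$ entrywise, with $\operatorname{sign}(0)=0$. For a vector $y$ and an index set $S$, the vector $y_S$ agrees with $y$ on $S$ and is zero elsewhere. Operations on measurements and on $O(\log n)$-bit integers have unit cost.

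## 2 Non-adaptive Construction

One transform and one algorithm serve for all signal classes. Only $q$ changes.

**Transform Definition.** Each $t\in\mathbb{F}_q$ splits the indices $j$ into $q$ groups according to the value of $f_j(t)$. For every $t,a\in\mathbb{F}_q$ we measure the $L+1$ entries of
$$x^{t,a}=\sum_{j:\ f_j(t)=a}\theta_j\,h_j .$$
This defines a matrix $T$ with $q^2(L+1)$ rows and entries in $\{0,\pm1\}$.

**Reconstruction Algorithm.**

1. For each $t$ and $i$, let $x=x^{t,f_i(t)}$. Define $v^t_i=x_0$ if $\operatorname{sign}(x)\in\{h_i,-h_i\}$, and $v^t_i=0$ otherwise.
2. Let $y_i$ be the median of the $q$ numbers $v^t_i$, $t\in\mathbb{F}_q$.
3. Let $S$ index $k$ entries of $y$ of largest magnitude. Output $\hat\theta=y_S$, which represents $\mathbf{R}=\Psi^{\mathsf T}\hat\theta$.

Only nonzero values are stored, so the algorithm need not run through all $n$ indices. The proof of Theorem 2 gives the implementation.

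**Lemma 1** (Coefficient recovery). *Let $\theta\in\mathbb{R}^n$ and $\delta>0$. If*
$$q>2L\sum_j\min\{1,|\theta_j|/\delta\},$$
*then $|y_i-\theta_i|<\delta$ for every $i$.*

*Proof.* Fix $i$. Let $e_t$ be the sum of $|\theta_j|$ over those $j\ne i$ with $f_j(t)=f_i(t)$. Each entry of $x=x^{t,f_i(t)}$ is within $e_t$ of the corresponding entry of $\theta_ih_i$. In particular $|x_0-\theta_i|\le e_t$, and if $|\theta_i|>e_t$ then $\operatorname{sign}(x)=\operatorname{sign}(\theta_i)h_i$. So either $v^t_i=x_0$, or else $v^t_i=0$ and $|\theta_i|\le e_t$. In both cases
$$|v^t_i-\theta_i|\le e_t.\tag{2}$$

The function $u\mapsto\min\{1,u/\delta\}$ is subadditive on $[0,\infty)$, and by (1) each $j$ contributes to fewer than $L$ of the sums $e_t$. Therefore
$$\#\{t:e_t\ge\delta\}\ \le\ \sum_t\min\{1,e_t/\delta\}\ \le\ L\sum_j\min\{1,|\theta_j|/\delta\}\ <\ q/2 .$$
By (2), more than half of the $v^t_i$ lie in the interval $(\theta_i-\delta,\theta_i+\delta)$, and hence so does their median. □

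The next lemma is a version of the standard pruning argument; compare [13].

**Lemma 2** (Reconstruction accuracy). *If $|y_i-\theta_i|\le\delta$ for all $i$, then $\|\theta-y_S\|_2\le\sigma+3\sqrt{k}\,\delta$.*

*Proof.* Let $U$ index $k$ entries of $\theta$ of largest magnitude. Let $z$ agree with $y$ on $S\cup U$ and with $\theta$ elsewhere, so that $\|\theta-z\|_2\le\sqrt{2k}\,\delta$ and $z_S=y_S$. The choice of $S$ gives $\|z_S\|_2\ge\|z_U\|_2$, and so $\|z-z_S\|_2\le\|z-z_U\|_2\le\|z-\theta_U\|_2$. Hence
$$\|\theta-y_S\|_2\le\|\theta-z\|_2+\|z-\theta_U\|_2\le2\|\theta-z\|_2+\|\theta-\theta_U\|_2\le3\sqrt{k}\,\delta+\sigma.\qquad\square$$

### 2.1 $p$-compressible signals

**Theorem 2.** *For fixed $p\in(0,1)$, one can deterministically construct $O((k\varepsilon^{-p})^2\log^3 n)$ non-adaptive measurements in time polynomial in $n$. From the measurements of any $p$-compressible $\mathbf{A}$, a representation $\mathbf{R}$ with at most $k$ terms and*
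$$\|\mathbf{R}-\mathbf{A}\|_2^2=\|\hat\theta-\theta\|_2^2<\sigma^2+\varepsilon W^2$$
*can be computed in time $O((k\varepsilon^{-p})^2\log^3 n)$.*

*Proof.* Put $K=2k(9/\varepsilon)^p$ and $Q=2LK/(1-p)$. If $n\le Q$, measure all $n$ coefficients and keep the $k$ largest. This has error $\sigma$, and it meets all the bounds because $W>0$. Otherwise $n>Q>2k$. Take $q$ to be the least prime greater than $Q$. By Bertrand's postulate, $q\le2Q<2n$. The number of measurements is
$$q^2(L+1)=O((k\varepsilon^{-p})^2\log^3 n).$$

*Accuracy.* Let $\delta=CK^{-1/p}=\frac{\varepsilon}{9}\,C(2k)^{-1/p}$. Then $|\theta_{(j)}|/\delta\le(K/j)^{1/p}$, so
$$\sum_j\min\{1,|\theta_j|/\delta\}\le\int_0^\infty\min\{1,(K/u)^{1/p}\}\,du=\frac{K}{1-p}<\frac{q}{2L}.$$
Thus Lemma 1 applies. The terms $k<j\le2k$ in the formula for $W^2$ show that $W\ge\sqrt{k}\,C(2k)^{-1/p}$, so $3\sqrt{k}\,\delta\le\varepsilon W/3$. Since $\sigma\le W$ and $\varepsilon\le1$, Lemma 2 gives
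$$\|\hat\theta-\theta\|_2^2\le(\sigma+\varepsilon W/3)^2\le\sigma^2+\tfrac79\,\varepsilon W^2<\sigma^2+\varepsilon W^2 .$$

*Time.* Since $q<2n$, finding $q$ by trial division and writing down $T$ and $T\Psi$ take time polynomial in $n$.

For Step 1, visit each $x=x^{t,a}$ that has no zero entry. Only one index $i$ can satisfy $\operatorname{sign}(x)=\pm h_i$: its digit $i_b$ is $1$ exactly when $x_b$ and $x_0$ have opposite signs. Record the pair $(i,x_0)$ if $i<n$ and $f_i(t)=a$. This takes $O(L)$ time per group and lists all the nonzero $v^t_i$, of which there are at most $q^2$.

Sort the pairs by index and then by value. Read each median from its sorted run, counting the absent values as zeros. An index with no record has $y_i=0$. A second sort selects the $k$ nonzero medians of largest magnitude, or all of them if there are fewer than $k$. The total time is $O(q^2(L+\log q))=O(q^2L)$. □

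Since $k\varepsilon^{-p}\ge1$ and $4/(1-p)^2>2$, Theorem 2 implies Theorem 1 for every $p\in(0,1)$. Neither the matrix nor the algorithm depends on $C$.

### 2.2 Exponential Decay

The other two deterministic results of [5] follow from the same lemmas. Suppose that $|\theta_{(j)}|\le C2^{-\alpha j}$ for a fixed $\alpha>0$, and let $W$ now be the largest value of $\sigma$ in this class.

**Theorem 3.** *For this class, the conclusion of Theorem 2 holds with the number of measurements and the reconstruction time both $O((k+\log(1/\varepsilon))^2\log^3 n)$.*

*Proof.* Put $K=k+1+\alpha^{-1}\log_2(9\sqrt{k}/\varepsilon)$ and $\delta=C2^{-\alpha K}$. Since $W\ge C2^{-\alpha(k+1)}$, we again have $3\sqrt{k}\,\delta\le\varepsilon W/3$. Also
$$\sum_j\min\{1,|\theta_j|/\delta\}\le\int_0^\infty\min\{1,2^{\alpha(K-u)}\}\,du=K+\frac1{\alpha\ln2}.$$
Now argue as in Theorem 2, with $Q=2L\,(K+1/(\alpha\ln2))$. □

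**$k$-sparse signals.** If $\theta$ has at most $k$ nonzero entries, the sum in Lemma 1 is at most $k$ for every $\delta>0$. Taking $Q=2Lk$ therefore gives exact recovery, with $O(k^2\log^3 n)$ measurements and time.

## 3 Concluding Remarks

The proof rests on inequality (2), which holds whether or not a group identifies the coefficient in question. The accuracy analysis uses the polynomials only through (1), so any family of partitions in which two indices rarely share a group could replace them. The number of measurements remains quadratic in $k$. Getting substantially below that appears to need more than a bound on pairwise collisions, for instance the expansion property used in [2].
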